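# Sums of a few 2D histograms are nearly sparse in the Haar basis

Claude

*Autonomous unpublished manuscript*

**Abstract.** A 2D $k$-histogram is a function that is constant on each piece of a partition of the square into $k$ axis-parallel rectangles. On $d$ pixels it has $O(k\log^2 d)$ nonzero coefficients in the tensor Haar basis. We show that $O(k)$ coefficients carry almost all of the norm of a sum of any fixed number of such histograms, however the partitions are placed and however much the summands cancel. This follows from a Bernstein inequality without logarithmic factors. As a consequence, Haar thresholding is a linear-time approximate head projection for these sums, and the ordinary RIP of order $O(k)$ in the Haar basis suffices for stable recovery of $k$-histograms. We also show that Haar thresholding attains every polynomial $L^2$ approximation rate attained by arbitrary rectangular partitions of the square.

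## 1 Introduction

Hegde, Indyk, and Schmidt [8] reduce recovery from a union of subspaces to two subroutines, an approximate tail projection and an approximate head projection. They construct both for 2D histograms. However, the head projection is applied to a residual, which is a *difference* of two histograms, and their construction only competes with single histograms. Their recovery guarantee for histograms is therefore conditional on a conjecture [8, Appendix C.3].

Differences are hard to handle for two reasons. The overlay of two partitions can have $k^2$ cells. Moreover, the two histograms can nearly cancel, so approximating each of them says little about their difference. We ask whether the resulting vectors are nevertheless sparse in the ordinary sense:

*Is there one fixed orthonormal basis in which every sum of a few $k$-histograms is essentially $O(k)$-sparse?*

### 1.1 Our contributions

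We show that the tensor Haar basis has this property.

**Theorem 1 (informal).** *Let $V$ be a sum of $c$ subspaces of 2D $k$-histograms. There are $O(c^3k/\varepsilon^2)$ tensor Haar functions whose span approximates every vector in $V$ with relative error $\varepsilon$.*

The partitions need not be dyadic or hierarchical, and the bound does not depend on the resolution. Linear dependence on $k$ is optimal because $V$ can have dimension $k$. Our main technical result is the inequality behind this statement (Theorem 4). It has three further consequences.

- **Head projection.** Keeping the $O(c^3k/\varepsilon^2)$ largest Haar coefficients is a $(1-\varepsilon)$-approximate head projection for sums of $c$ histograms, in time $O(d)$. The head projection of [8] covers $c=1$ and takes time $\tilde O(d^{1+\zeta})$.
- **Recovery.** Together with the tail projection of [8], this recovers $k$-histograms from any matrix that has the RIP of order $O(k)$ in the Haar basis with a small enough constant. The conjecture in [8] asks for a head approximation whose output is a single histogram. Ours outputs wavelets, so we bypass the conjecture and make no claim about it.
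- **Approximation rates.** If $k$-histograms approximate a function in $L^2$ at rate $k^{-\alpha}$, then so do its $k$ largest Haar terms. This holds for every $\alpha>0$.

All results are for two dimensions, and we do not optimize constants. Some dependence on the number of summands is necessary (Section 6).

### 1.2 Related work

Counting nonzero coefficients gives Theorem 1 with $O(ck\log^2 d)$ functions. Such counts underlie wavelet methods for histograms [13], and similar polylogarithmic factors appear when general partitions are refined into dyadic ones [2, 4]. Donoho [5] relates dyadic partitions to Haar-type bases that depend on the partition. Harbrecht and von Rickenbach [7] show that tensor wavelets match the rates of isotropic wavelets.

The closest work in spirit is by Lind and Petrushev [10]. They prove Bernstein-type estimates for pairs of splines on unrelated partitions, with shape-regular cells and isotropic Besov norms. Our rectangles have arbitrary aspect ratios, which is what allows them to cross.

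Measuring Haar coefficients by mixed differences is standard in the theory of dominating mixed smoothness [6]. The new ingredient is the geometric argument in Section 3.

## 2 Preliminaries and main result

Rectangles are products $P=P_x\times P_y$ of half-open intervals. We write $\|\cdot\|$ for the $L^2$ norm.

**Definition 2 (Histograms).** *A $k$-histogram is a function on $[0,1)^2$ that is constant on each piece of a partition into at most $k$ rectangles. The histograms on a fixed partition form a subspace. We write $\mathbb U_k$ for the set of these subspaces and $\oplus^c\mathbb U_k$ for the set of sums of $c$ of them.*

For a dyadic interval $I\subset\mathbb R$ with left and right halves $I^-$ and $I^+$, let $h_I=|I|^{-1/2}(1_{I^-}-1_{I^+})$. The Haar basis of $[0,1)$ consists of the constant $1$ and the $h_I$ with $I\subseteq[0,1)$. Products of two such functions form the *tensor Haar basis* of the square. We write $\hat f$ for the coefficient sequence of $f$ in this basis.

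For the algorithmic statements, $\sqrt d$ is a power of two. We identify $\mathbb R^d$ isometrically with the functions that are constant on a $\sqrt d\times\sqrt d$ array of pixels, and we only use partitions that respect the pixels. We write $\mathbb W_m$ for the set of subspaces spanned by at most $m$ tensor Haar functions. The following notions are from [8].

**Definition 3.** *Let $\mathbb U$ and $\mathbb U'$ be sets of subspaces of $\mathbb R^d$, and consider an algorithm that maps each $b\in\mathbb R^d$ to some $U\in\mathbb U'$.*

- *It is a $(c_{\mathcal H},\mathbb U,\mathbb U')$-approximate head projection if $\|P_Ub\|\ge c_{\mathcal H}\|P_Vb\|$ for all $V\in\mathbb U$.*
- *It is a $(c_{\mathcal T},\mathbb U,\mathbb U')$-approximate tail projection if $\|b-P_Ub\|\le c_{\mathcal T}\|b-P_Vb\|$ for all $V\in\mathbb U$.*

*A matrix $X$ has the $(\mathbb U,\delta)$-subspace RIP if $\big|\|Xv\|^2-\|v\|^2\big|\le\delta\|v\|^2$ whenever $v\in V\in\mathbb U$.*

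We can now state our main result.

**Theorem 4 (Bernstein inequality).** *For every $0<\tau\le1$ there is a constant $C_\tau$ such that the following holds. If $f$ is a sum of $c$ histograms with $K$ pieces in total, then*
$$\|\hat f\|_\tau\le C_\tau\,(c^2K)^{1/\tau-1/2}\,\|f\|.$$
*In particular, every $f$ in a subspace from $\oplus^c\mathbb U_k$ satisfies*
$$\|\hat f\|_1\le C_1\sqrt{c^3k}\,\|f\|. \tag{1}$$

The proof samples the partitions on small grids of all positions and aspect ratios. Outside a set of grids of measure $O(c^2K)$, the corners seen by a grid lie in one row and one column (Section 3). On such a grid, mixed differences of $f$ are determined by mixed differences at a larger scale. This lets us bound all but $O(c^2K)$ Haar coefficients by a small multiple of the total (Section 4).

## 3 Corners of overlapping partitions

In this section, we fix $c$ partitions of $\mathbb R^2$ into rectangles, with $K$ pieces in total. Pieces may be unbounded, and "endpoint" always means a finite endpoint. We also fix an integer $n\ge2$.

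### 3.1 Good and bad grids

A *progression* $\mathbf x$ consists of *nodes* $x_i=x_0+is$ for $0\le i\le n$, where $s>0$. Its $i$-th *gap* is $(x_{i-1},x_i)$. We equip progressions with the scale-invariant measure
$$d\nu_1=s^{-2}\,dx_0\,ds .$$
A *grid* is a pair of progressions $\Gamma=(\mathbf x,\mathbf y)$ with steps $s$ and $t$, and we use the measure $\nu=\nu_1\times\nu_1$ on grids. The *cell* $(i,j)$ is $[x_{i-1},x_i]\times[y_{j-1},y_j]$. It lies in *column* $i$ and *row* $j$.

We say that $\mathbf x$ *catches* an interval $A$ if $A$ contains a node and $|A|\le ns$. For $0<|A|<\infty$, we have
$$\nu_1\{\mathbf x:\mathbf x\text{ catches }A\}\le\int_{|A|/n}^\infty (n+1)|A|\,\frac{ds}{s^2}\le2n^2 . \tag{2}$$

Next, we attach a short list of intervals to each piece $P$. Call a piece $P'$ a *tall neighbor* of $P$ if

- $P'_x$ contains an endpoint of $P_x$,
- $|P'_y|\ge|P_y|$, and
- $\operatorname{dist}(P_y,P'_y)\le|P_y|$.

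Within one partition, the pieces that meet a given vertical line have disjoint $y$-projections, so at most five of them satisfy the last two conditions. This also holds when $|P_y|=\infty$. Hence $P$ has at most $10c$ tall neighbors. Let $\mathcal A(P)$ consist of $P_x$ and the intervals $P_x\cap P'_x$ for the tall neighbors $P'$. Then $|\mathcal A(P)|\le11c$.

**Definition 5 (Good grids).** *For a progression $\mathbf x$, we define two finite sets of heights.*

- *$Z(\mathbf x)$ consists of the endpoints of $P_y$, for all pieces $P$ such that $\mathbf x$ catches an interval in $\mathcal A(P)$.*
- *$Z^+(\mathbf x)$ consists of $Z(\mathbf x)$ and the endpoints of $P_y$, for all pieces $P$ that contain a point $(x_i,z)$ with $0\le i\le n$ and $z\in Z(\mathbf x)$.*

*Exchanging the two coordinates throughout gives sets $W(\mathbf y)\subseteq W^+(\mathbf y)$ of $x$-coordinates. A grid is* good *if $Z^+(\mathbf x)$ meets at most one gap of $\mathbf y$, the set $W^+(\mathbf y)$ meets at most one gap of $\mathbf x$, and no node is an endpoint of a projection of a piece. Otherwise it is* bad.

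First, we show that there are few bad grids. The reason is that $Z^+(\mathbf x)$ is small on average and does not depend on $\mathbf y$.

**Lemma 6.** *The bad grids have $\nu$-measure at most $880\,n^5c^2K$.*

*Proof.* The last condition in Definition 5 fails only on a null set. By Equation (2),
$$\int|Z(\mathbf x)|\,d\nu_1\le 2\cdot 11cK\cdot2n^2=44\,n^2cK .$$
Every point lies in $c$ pieces, so
$$|Z^+(\mathbf x)|\le\big(1+2c(n+1)\big)|Z(\mathbf x)|\le5cn\,|Z(\mathbf x)|.$$

Now fix $\mathbf x$. If $Z^+(\mathbf x)$ meets two gaps of $\mathbf y$, then $\mathbf y$ catches the closed interval between some two consecutive points of $Z^+(\mathbf x)$. By Equation (2), these $\mathbf y$ have measure at most $2n^2|Z^+(\mathbf x)|$. Integrating over $\mathbf x$ gives $440\,n^5c^2K$. The condition on $W^+(\mathbf y)$ contributes the same amount. $\square$

### 3.2 The structure of a good grid

For a box $B=[x,x']\times[y,y']$, the *mixed difference* of a function $f$ is
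$$\Delta f(B)=f(x,y)-f(x',y)-f(x,y')+f(x',y').$$
For a piece $P$, we have $\Delta1_P(B)\ne0$ exactly when $P$ contains one vertex of $B$ and no other. In that case, we call $P$ a *corner piece* of $B$. It *points right* if its vertex is on the right side of $B$, and similarly for left, up, and down. In a good grid, a corner piece of cell $(i,j)$ has an endpoint of $P_x$ in gap $i$ of $\mathbf x$ and an endpoint of $P_y$ in gap $j$ of $\mathbf y$.

A cell is *active* if it has a corner piece. The indicators of a partition sum to a constant, so an active cell has a second corner piece from the same partition, at a different vertex. Therefore every active cell is of at least one of two types:

- *horizontal*, with corner pieces pointing both left and right;
- *vertical*, with corner pieces pointing both up and down.

**Lemma 7.** *In a good grid, all active cells lie in the union of one row and one column.*

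*Proof.* Call row $j$ *marked* if gap $j$ of $\mathbf y$ meets $Z(\mathbf x)$. Define marked columns in the same way from $W(\mathbf y)$. Since the grid is good, at most one row and at most one column are marked. We use two claims, each of which also holds with the coordinates exchanged.

**Claim 8.** *If $(i,j)$ and $(i',j')$ are horizontal cells with $i<i'$, then row $j$ or row $j'$ is marked.*

To see this, let $P$ be a corner piece of $(i,j)$ pointing right, and let $P'$ be a corner piece of $(i',j')$ pointing left. The left endpoint $a$ of $P_x$ lies in gap $i$, and the right endpoint $a'$ of $P'_x$ lies in gap $i'$.

If $a'\notin P_x$, then $P_x\subseteq[a,a')$. So $\mathbf x$ catches $P_x$, and row $j$ is marked. Likewise, if $a\notin P'_x$, then row $j'$ is marked. In the remaining case, $P_x\cap P'_x=[a,a')$, and $\mathbf x$ catches this interval because it contains $x_i$.

Assume that $|P_y|\le|P'_y|$, as the other case is symmetric. If $|P_y|<nt$, then $\mathbf y$ catches $P_y$, so $a\in W(\mathbf y)$. The piece $P'$ contains $(a,y)$ for some node $y$ of $\mathbf y$, so $a'\in W^+(\mathbf y)$. Then $W^+(\mathbf y)$ meets gaps $i$ and $i'$, which is impossible in a good grid.

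Hence $|P_y|\ge nt$. Both $P_y$ and $P'_y$ contain a node, so their distance is at most $|P_y|$. Thus $P'$ is a tall neighbor of $P$, we have $[a,a')\in\mathcal A(P)$, and row $j$ is marked. This proves Claim 8.

**Claim 9.** *If row $j$ is marked and $(i,j')$ is a vertical cell with $j'\ne j$, then column $i$ is marked.*

Let $z\in Z(\mathbf x)$ lie in gap $j$. Assume that $j'<j$, as the other case is symmetric. Take a corner piece $P$ of $(i,j')$ that points up. The lower endpoint of $P_y$ lies in gap $j'$, and $P_x$ contains a node.

If $z\in P_y$, then this endpoint belongs to $Z^+(\mathbf x)$, which would meet two gaps. So $z\notin P_y$, and $P_y\subseteq(y_{j'-1},z)$. Since $P_y$ contains $y_{j'}$, it is caught by $\mathbf y$. The endpoints of $P_x$ therefore belong to $W(\mathbf y)$, and column $i$ is marked. This proves Claim 9.

We now distinguish three cases.

*Case 1: a row and a column are marked.* Consider an active cell outside both. If it is vertical, Claim 9 gives a second marked column. If it is horizontal, we get a second marked row. So there is no such cell.

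*Case 2: a row is marked and no column is, or vice versa.* By symmetry, we treat the first situation. Claim 9 shows that active cells outside the marked row are not vertical. So they are horizontal, and by Claim 8 they share a column.

*Case 3: nothing is marked.* By Claim 8, the horizontal cells share a column and the vertical cells share a row. $\square$

Let $f$ be a linear combination of indicators of pieces, and let $\Delta_{ij}$ be its mixed difference on cell $(i,j)$. The row sums $R_j=\sum_i\Delta_{ij}$ and column sums $S_i=\sum_j\Delta_{ij}$ telescope to
$$R_j=\Delta f\big([x_0,x_n]\times[y_{j-1},y_j]\big),\qquad S_i=\Delta f\big([x_{i-1},x_i]\times[y_0,y_n]\big). \tag{3}$$

**Corollary 10.** *On a good grid and for $0<\tau\le 1$, we have*
$$\sum_{i,j}|\Delta_{ij}|^\tau\le\sum_j|R_j|^\tau+2\sum_i|S_i|^\tau.$$

*Proof.* By Lemma 7, $\Delta_{ij}$ vanishes outside some column $i_0$ and row $j_0$. So $\Delta_{ij_0}=S_i$ for $i\ne i_0$, and $\Delta_{i_0j}=R_j$ for $j\ne j_0$. The remaining entry is $\Delta_{i_0j_0}=R_{j_0}-\sum_{i\ne i_0}S_i$. The bound follows from $|u+v|^\tau\le|u|^\tau+|v|^\tau$. $\square$

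## 4 Proof of the Bernstein inequality

We now pass from grids to Haar coefficients. It is convenient to work on the whole plane, where the functions $h_Q=h_I\otimes h_J$, over all dyadic rectangles $Q=I\times J$, form an orthonormal basis.

### 4.1 Haar coefficients and mixed differences

Let $B_Q=[x,x']\times[y,y']$ be the random box with $x,x',y,y'$ independent and uniform in $I^-,I^+,J^-,J^+$. Then
$$\langle f,h_Q\rangle=\tfrac14|Q|^{1/2}\,\mathbb E\,\Delta f(B_Q). \tag{4}$$
Choose $(i,j)\in\{1,\dots,n\}^2$ uniformly and independently of $B_Q$. Let $\Gamma_Q$ be the grid whose cell $(i,j)$ is $B_Q$. The next lemma compares these random grids with $\nu$.

**Lemma 11.** *For $0\le a\le\frac12$ and every measurable $F\ge0$,*
$$\sum_Q|Q|^a\,\mathbb E\,F(\Gamma_Q,i,j)\le\frac{16}{n^2}\int(st)^a\sum_{i,j}F(\Gamma,i,j)\,d\nu(\Gamma).$$

*Proof.* A pair $x<x'$ lies in $I^-\times I^+$ for at most one dyadic interval $I$, and then $|I|\ge s=x'-x$. The density of the pair drawn from $I$ is $4/|I|^2$. Hence the sum of these densities with weights $|I|^a$ is at most $4s^{a-2}$. For fixed $i$, the substitution $x_0=x-(i-1)s$ preserves $dx\,ds$. We apply this in both coordinates and average over $(i,j)$. $\square$

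Fix $0<\tau\le1$. We use three measures of the size of $f$:
$$\begin{aligned}
\Sigma(f)&=\sum_Q|\langle f,h_Q\rangle|^\tau,\\
N(f)&=\int(st)^{\tau/2-2}\,\big|\Delta f([x,x+s]\times[y,y+t])\big|^\tau\,dx\,dy\,ds\,dt,\\
M(f)&=\sum_Q|Q|^{\tau/2}\big(\mathbb E\,|\Delta f(B_Q)|^{3/2}\big)^{2\tau/3}.
\end{aligned}$$
The following estimates are of a standard type (cf. [6]). We prove them in the form that we need.

**Lemma 12.** *There is a constant $\kappa$ depending only on $\tau$ with the following property. If $f$ is a finite linear combination of indicators of bounded rectangles, then $\Sigma(f)<\infty$, and both $N(f)$ and $M(f)$ are at most $\kappa\,\Sigma(f)$.*

*Proof.* For a bounded interval $A$, at most two coefficients $\langle1_A,h_I\rangle$ are nonzero at each scale. Each has absolute value at most $\min(|I|^{1/2},|A||I|^{-1/2})$. Summing over scales and taking products gives $\Sigma(f)<\infty$.

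Since $\tau\le1$, the coefficients are summable, and so the Haar series of $f$ converges absolutely almost everywhere. Minkowski's inequality and the subadditivity of $u\mapsto u^\tau$ give
$$N(f)\le\sum_Q|\langle f,h_Q\rangle|^\tau N(h_Q),\qquad M(f)\le\sum_Q|\langle f,h_Q\rangle|^\tau M(h_Q).$$
Each of $N(h_Q)$ and $M(h_Q)$ is a product of two one-dimensional factors, which we bound uniformly.

For $N$, we have $\int|h_I(x)-h_I(x+s)|^\tau dx=O\big(|I|^{-\tau/2}\min(s,|I|)\big)$. Integrating against $s^{\tau/2-2}\,ds$ gives $O_\tau(1)$.

For $M$, draw $x$ and $x'$ from the two halves of a dyadic interval $I'$. The difference $h_I(x)-h_I(x')$ vanishes unless $I'\supseteq I$. In that case, its $L^{3/2}$ norm is at most $2|I|^{-1/2}(2|I|/|I'|)^{2/3}$. So the factor is $O\big(\sum_{I'\supseteq I}(|I|/|I'|)^{\tau/6}\big)=O_\tau(1)$. $\square$

### 4.2 Concentration on few coefficients

We now combine the geometric and analytic estimates. Note that the set $\mathcal B$ below does not depend on the values of the histograms.

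**Theorem 13.** *Fix $0<\tau\le 1$ and $c$ partitions of $\mathbb R^2$ into $K$ rectangles in total. There is a set $\mathcal B$ of $O_\tau(c^2K)$ dyadic rectangles such that every linear combination $f$ of indicators of bounded pieces satisfies*
$$\sum_{Q\notin\mathcal B}|\langle f,h_Q\rangle|^\tau\le\tfrac12\,\Sigma(f).$$

*Proof.* We choose $\eta\in(0,1)$ and $n$ at the end, depending only on $\tau$. Let
$$\mathcal B=\{Q:\ \Pr[\Gamma_Q\text{ is bad}]>\eta^3\}.$$
Lemma 11 with $a=0$ and Lemma 6 give $|\mathcal B|\le16\cdot880\,\eta^{-3}n^5c^2K$.

For each $Q$, we write
$$D_Q=|\Delta f(B_Q)|,\qquad \mu_Q=\big(\mathbb E D_Q^{3/2}\big)^{2/3},\qquad G_Q=\mathbb E\big[D_Q^\tau\,1\{\Gamma_Q\text{ is good}\}\big].$$
First, we show that every $Q\notin\mathcal B$ satisfies
$$(\mathbb E D_Q)^\tau\le(3\eta)^\tau\mu_Q^\tau+\eta^{-4}G_Q. \tag{5}$$
Let $p$ be the probability that $\Gamma_Q$ is good and $D_Q>\eta\mu_Q$. If $p>\eta^3$, then
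$$G_Q\ge\eta^3(\eta\mu_Q)^\tau\ge\eta^4(\mathbb ED_Q)^\tau.$$
Otherwise $\Pr[D_Q>\eta\mu_Q]\le2\eta^3$, and Hölder's inequality gives
$$\mathbb ED_Q\le\eta\mu_Q+(2\eta^3)^{1/3}\mu_Q\le3\eta\mu_Q.$$
In both cases, Equation (5) holds.

Next, we bound the contribution of the good grids:
$$\sum_Q|Q|^{\tau/2}G_Q\le\frac{16}{n^2}\int(st)^{\tau/2}\Big(\sum_j|R_j|^\tau+2\sum_i|S_i|^\tau\Big)d\nu=48\,n^{-\tau/2}N(f). \tag{6}$$
The inequality uses Lemma 11 with $a=\tau/2$ and Corollary 10. For the equality, Equation (3) says that $R_j$ is a mixed difference on a box of size $ns\times t$. Substituting $s'=ns$ and $y=y_{j-1}$ gives
$$\int(st)^{\tau/2}|R_j|^\tau\,d\nu=n^{1-\tau/2}N(f).$$
The same identity holds for each $S_i$, and there are $3n$ terms counted with multiplicity.

Combining Equations (4), (5), and (6) with Lemma 12 yields
$$\sum_{Q\notin\mathcal B}|\langle f,h_Q\rangle|^\tau\le(3\eta)^\tau M(f)+48\,\eta^{-4}n^{-\tau/2}N(f)\le\kappa\big((3\eta)^\tau+48\,\eta^{-4}n^{-\tau/2}\big)\Sigma(f).$$
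The constant $\kappa$ does not depend on $\eta$ or $n$. So we first take $\eta$ small and then $n$ large to make the factor at most $\frac12$. $\square$

*Proof of Theorem 4.* Extend $f$ by zero, and extend each partition to the plane with four unbounded rectangles. This gives at most $5K$ pieces. Since $\Sigma(f)$ is finite, Theorem 13 implies
$$\Sigma(f)\le2\sum_{Q\in\mathcal B}|\langle f,h_Q\rangle|^\tau\le2\,|\mathcal B|^{1-\tau/2}\|f\|^\tau ,$$
where the second step uses the inequalities of Hölder and Bessel.

On $[0,1)$, the constant $1$ equals $\sqrt2\,h_{[0,2)}$. So each entry of $\hat f$ is at most twice a planar coefficient in absolute value, and different entries use different coefficients. Hence $\|\hat f\|_\tau\le2\,\Sigma(f)^{1/\tau}$, and the theorem follows. $\square$

## 5 Consequences for 2D histograms

We now derive the results announced in Section 1. In Sections 5.1 to 5.3, we work in $\mathbb R^d$ and write $A=C_1\sqrt{c^3k}$ for the constant in Equation (1).

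### 5.1 Approximation by coordinate subspaces

Equation (1) shows that each vector is close to a sparse one. To find one support for a whole subspace, we use Pietsch factorization as in [12, Proposition 2.3].

**Fact 14** (see [12, Theorem 2.2]). *Every real matrix $B$ can be written as $B=TD$, where $D$ is nonnegative and diagonal, $\operatorname{tr}D^2=1$, and $\|T\|_{2\to2}\le\sqrt{\pi/2}\,\|B\|_{\infty\to2}$.*

The following is the formal version of Theorem 1.

**Theorem 15.** *Let $0<\varepsilon<1$ and $m=\lceil\pi A^2/(2\varepsilon^2)\rceil$. For every $V\in\oplus^c\mathbb U_k$ there is a $U\in\mathbb W_m$ with $\|v-P_Uv\|\le\varepsilon\|v\|$ for all $v\in V$.*

*Proof.* Let the rows of $B$ be the Haar coefficient vectors of an orthonormal basis of $V$. Equation (1) gives $\|B\|_{\infty\to2}=\|B^T\|_{2\to1}\le A$. Write $B=TD$ as in Fact 14. Let $U$ be spanned by the Haar functions that correspond to the $m$ largest entries of $D$. All other entries are at most $m^{-1/2}$.

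Every $v\in V$ has $\hat v=DT^Tz$ for some $z$ with $\|z\|=\|v\|$. Hence $\|v-P_Uv\|\le\sqrt{\pi/(2m)}\,A\|v\|\le\varepsilon\|v\|$. $\square$

### 5.2 Approximate head projection

Let $\mathcal H_m$ be the algorithm that keeps the $m$ Haar coefficients of largest magnitude, or all of them if $m\ge d$.

**Theorem 16.** *Let $0<\varepsilon<1$ and $m=\lceil A^2/\varepsilon^2\rceil$. Then $\mathcal H_m$ is a $(1-\varepsilon,\oplus^c\mathbb U_k,\mathbb W_m)$-approximate head projection. It runs in time $O(d)$.*

*Proof.* Let $U$ be the output subspace on input $b$. Every discarded coefficient has magnitude at most $\|P_Ub\|/\sqrt m$. So for a unit vector $v\in V\in\oplus^c\mathbb U_k$, we have
$$\langle b,v\rangle\le\|P_Ub\|+\frac{\|P_Ub\|}{\sqrt m}\,\|\hat v\|_1\le(1+\varepsilon)\|P_Ub\|.$$
Maximizing over $v$ gives $\|P_Ub\|\ge(1-\varepsilon)\|P_Vb\|$. The Haar transform, its inverse, and the selection of the $m$ largest entries all take linear time. $\square$

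### 5.3 Recovery of 2D histograms

We use the usual block decomposition from compressive sensing (e.g., [1]). Sort the Haar terms of $v$ by decreasing magnitude and group them into blocks $v_1,v_2,\dots$ of size $m$. Each coefficient of $v_{l+1}$ has magnitude at most $\|\hat v_l\|_1/m$. So for $v\in V\in\oplus^c\mathbb U_k$,
$$\sum_{l\ge2}\|v_l\|\le\frac{\|\hat v\|_1}{\sqrt m}\le\frac{A}{\sqrt m}\,\|v\|. \tag{7}$$

**Corollary 17.** *If $m\ge A^2$, then the $(\mathbb W_{2m},\delta)$-subspace RIP implies the $(\oplus^c\mathbb U_k,4\delta)$-subspace RIP.*

*Proof.* The RIP gives $|\langle v_l,(X^TX-I)v_{l'}\rangle|\le\delta\|v_l\|\|v_{l'}\|$ for all $l$ and $l'$. We sum these bounds and use $\sum_l\|v_l\|\le2\|v\|$, which follows from Equation (7). $\square$

For the recovery algorithm, we also need a tail projection.

**Fact 18** ([8, Theorem 7]). *For every $\zeta>0$, there is a $(2,\mathbb U_k,\mathbb U_{k'})$-approximate tail projection $\mathcal T$ with $k'=O(k/\zeta^2)$ and running time $\tilde O(d^{1+\zeta})$.*

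Given observations $y=X\theta^*+e$, we run the iteration AS-IHT of [8] with our head projection:
$$\theta^0=0,\qquad\theta^{i+1}=\mathcal T\big(\theta^i+\mathcal H_m(X^T(y-X\theta^i))\big).$$
Here $\mathcal T$ and $\mathcal H_m$ return the projected vectors.

**Theorem 19.** *For $0<\zeta\le1$, there is an $m=O(k/\zeta^2)$ such that the following holds. If $X$ has the $(\mathbb W_{3m},\frac1{42})$-subspace RIP and $\theta^*$ is a $k$-histogram, then for all $i$,*
$$\|\theta^*-\theta^i\|\le2^{-i}\|\theta^*\|+24\|e\|.$$
*Each iteration takes time $\tilde O(d^{1+\zeta})$, plus one multiplication with each of $X$ and $X^T$.*

*Proof.* Let $\delta=1/42$, and assume without loss of generality that $k'\ge k$. The residual $r=\theta^*-\theta^i$ is a sum of two $k'$-histograms. By Equation (7), we can choose $m=O(k')$ so that its blocks satisfy $\sum_{l\ge2}\|r_l\|\le\delta\|r\|$.

Let $b=X^TXr+X^Te$. Let $U\in\mathbb W_{2m}$ be spanned by the Haar functions used in $r_1$ and in $\mathcal H_m(b)$. Applying the RIP to each block gives
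$$\|P_U(b-r)\|\le\delta\sum_l\|r_l\|+\sqrt{1+\delta}\,\|e\|\le2\delta\|r\|+2\|e\|.$$
The vector $\mathcal H_m(b)$ is a best $m$-term approximation of $P_Ub$, so $\|\mathcal H_m(b)-r_1\|\le2\|P_Ub-r_1\|$. Therefore
$$\|r-\mathcal H_m(b)\|\le3\|r-r_1\|+2\|P_U(b-r)\|\le7\delta\|r\|+4\|e\|.$$

Finally, let $a=\theta^i+\mathcal H_m(b)$. The tail guarantee gives $\|a-\mathcal T(a)\|\le2\|a-\theta^*\|$, and so
$$\|\theta^*-\theta^{i+1}\|\le3\|\theta^*-a\|=3\|r-\mathcal H_m(b)\|\le\tfrac12\|r\|+12\|e\|.$$
The error bound follows by induction. The running time follows from Theorem 16 and Fact 18. $\square$

### 5.4 Approximation rates

Because Theorem 4 applies to differences, the classical telescoping argument for inverse theorems [3] works even though successive partitions are unrelated.

**Theorem 20.** *Let $\alpha>0$ and $f\in L^2([0,1)^2)$ with $\|f\|\le E$. Suppose that for every $k\ge1$, some sum of $c$ $k$-histograms is within distance $Ek^{-\alpha}$ of $f$. Then for every $m\ge 1$, the $m$ largest Haar terms of $f$ approximate it with error at most $C_{\alpha,c}\,E\,m^{-\alpha}$.*

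*Proof.* Constants in this proof depend on $\alpha$ and $c$. Let $g_j$ be the approximant for $k=2^j$, set $g_{-1}=0$, and let $u_j=g_j-g_{j-1}$. Then $\|u_j\|=O(E2^{-j\alpha})$.

Let $\beta=2\alpha+1$, and define $\tau<1$ by $1/\tau-1/2=\beta$. Stechkin's inequality (see [3]) says that keeping the $l$ largest Haar terms of a function $u$ leaves error at most $l^{-\beta}\|\hat u\|_\tau$.

Fix $J\ge0$. For $0\le j\le J$, we keep $\lceil2^{(J+j)/2}\rceil$ terms of $u_j$. By Theorem 4, the error for $u_j$ is
$$O\big(2^{-\beta(J-j)/2}\|u_j\|\big)=O\big(E\,2^{-J\alpha}\,2^{-(J-j)/2}\big).$$
Summing over $j$ and adding $\|f-g_J\|$ gives total error $O(E2^{-J\alpha})$ with at most $7\cdot2^J$ terms. The largest Haar terms of $f$ do at least as well. For $m<7$, we use $\|f\|\le E$. $\square$

## 6 The number of summands

We conclude by showing that Theorem 4 cannot hold with $K$ in place of $c^2K$. Hence an argument that only counts rectangles must lose a logarithmic factor. The example is a signed van der Corput set, and the calculation is the usual one from discrepancy theory [9, 11].

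Let $L\ge2$ and $c=2^L$. For $\omega\in\{0,1\}^L$, put $a_\omega=\sum_i\omega_i2^{-i}$ and $b_\omega=\sum_i\omega_{L+1-i}2^{-i}$. The function
$$f=\sum_\omega(-1)^{\omega_1+\dots+\omega_L}\,1_{[a_\omega,1)\times[b_\omega,1)}$$
is a sum of $c$ histograms with $K\le3c$ pieces in total.

Let $|I|=2^{-p}$ with $p<L$. The coefficient $\langle1_{[a_\omega,1)},h_I\rangle$ is zero unless $a_\omega\in I$. In that case it equals $-|I|^{1/2}\min(u,1-u)$, where $u$ is the relative position of $a_\omega$ in $I$. Note that $\min(u,1-u)=u+\omega_{p+1}(1-2u)$ has degree two in $\omega$. The coefficient against the constant function has degree one, and we count it with $p=0$. Coefficients with $p\ge L$ vanish.

Now consider a dyadic rectangle of size $2^{-p}\times2^{-q}$. If $p+q\le L-5$, the points in it form a subcube of dimension at least five. Its coefficient is then an alternating sum of a polynomial of degree at most four, which vanishes. Every other dyadic rectangle has area at most $16/c$ and contains at most 16 points. Hence $\|\hat f\|_\infty\le64/\sqrt c$.

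If $p+q=L$ and $p,q\ge1$, each of the $c$ rectangles contains one point. As $\omega$ varies, the two factors of the form $\min(u,1-u)$ are independent with mean $1/4$. So these rectangles contribute at least $1/256$ to $\|f\|^2$, and $\|f\|^2\ge(L-1)/256$. Therefore
$$\|\hat f\|_1\ge\frac{\|f\|^2}{\|\hat f\|_\infty}=\Omega\big(\sqrt{K\log c}\big)\,\|f\|.$$

We leave open the optimal dependence on $c$, which lies between $\log c$ and $c^2$, and whether Theorem 4 holds in three or more dimensions.
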